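\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{\xi^\star}
\newcommand{\ys}{y^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bx}{\mathbb{B}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Scan}{\mathsf{Scan}}

\begin{document}
\title{\bf Prescribed-Time Extremum Seeking for Controllable and Observable Smooth Plants, and an Obstruction under Output Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prescribed-time extremum seeking (PT-ES) for unknown nonlinear dynamic plants whose only measurement is a scalar performance output. The plants are smooth, but need not be analytic, stable or minimum phase. We assume that the optimal equilibrium is nondegenerate, has a controllable linearization and satisfies the observability rank condition, with a priori bounds on the order, the derivatives and these properties. For a delay-free output, we construct a smooth delayed feedback with bounded time-periodic gains that brings the state within any distance $\nu$ of the optimum by any prescribed time. The state stays there for all later times, under sufficiently small measurement noise. The result is local, on a neighborhood independent of $\nu$, and the gains are polynomial in $1/\nu$. With unbounded gains and no noise, the optimum is reached exactly. We then show that, for plants with at least two states, any fixed positive output delay creates a worst-case accuracy floor for all deterministic seekers with a given bound on the transient, whatever their gains. Finally, we make the delay-free result semi-global, without concavity, by adding a finite logic-based search. This covers single-input plants of known order that are triangular in unknown coordinates, have a unique global optimum, and satisfy global growth and observability conditions.
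\end{abstract}

\section{Introduction}

\subsection{Literature on extremum seeking (ES) for dynamic plants}

ES steers a plant to its best steady state using measured performance instead of a model. The standard analyses \cite{KW,TNM} and the sampled-data schemes for global optimization \cite{Khong} assume a stable plant, and adapt slowly enough for it to behave like a static map. Time scaling is also used in recent work on stable linear dynamics of unknown order \cite{Aminde}. Faster schemes rely on structure, such as a Wiener or Hammerstein form with a known relative degree or a partly known frequency response \cite{MM,Liu,Palacios}. Unstable plants can be handled when a control Lyapunov function is measured \cite{SK}.

\subsection{Literature on ES with delays}

Predictor-based delay compensation in ES was introduced in \cite{OKT}. Recent results cover unknown time-varying delays \cite{Jbara} and non-quadratic maps \cite{LiZhuSu}. These results concern static maps and convergence as $t\to\infty$.

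\subsection{Literature on prescribed-time ES}

Fixed-time ES was developed in \cite{PK}. For dynamic plants, its settling-time bound holds after a change of time scale. Chirps and singular gains give PT-ES through known delays and PDEs \cite{YK}, and unbiased PT-ES for static maps \cite{YDK}.

The closest result for unknown dynamics is that of Waterman, Guay and Dochain \cite{WGD}. They obtain semi-global practical PT-ES with a singular gain for $\dot x=f(x)+g(x)u$, $y=h(x)$. They assume that the gradient of $h$ vanishes at the optimal state, that $|L_gh|^2$ is comparable to the optimality gap, and that a proportional feedback of $L_gh$ satisfies a dissipation inequality.

Our starting point is the work of Espitia, Poveda and Krstic \cite{EPK}. They replace singular gains by bounded periodic gains acting on delayed signals, building on \cite{HVL,Karafyllis,Insperger}. For a quadratic static map with output delay, they reach any accuracy $\nu$ in a prescribed time, locally and on compact time intervals. They leave open the infinite horizon, semi-global convergence, and the extension to dynamical systems with delays.

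\subsection{Contributions}

We ask whether a guarantee like that of \cite{EPK} is available for a general smooth dynamic plant. The seeker cannot wait for such a plant to settle, so it must cancel transients of a state that it does not measure. Nor can it identify the plant first. For an analytic plant, one short experiment determines the input-output behavior in principle \cite{Sussmann}. A smooth plant can be altered away from the trajectory without changing the data. We prove three results.

\emph{1) Local PT-ES on the infinite horizon} (Theorem~\ref{th:main} and Corollary~\ref{cor}). Let the optimum be nondegenerate, linearly controllable and observable in the rank sense, with a priori bounds. Without output delay, one smooth periodic feedback with bounded gains achieves any deadline and any accuracy on this whole class. No relative degree, control direction or stability property is used. With a small known delay $D$, the accuracy is a power of $D$.

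\emph{2) An obstruction} (Theorem~\ref{th:delay}). For plants with two or more states and a fixed $D>0$, no deterministic seeker gives arbitrary accuracy on such a class with uniformly bounded transients. Thus the guarantee of \cite{EPK} extends to these plants when $D=0$, and fails for them when $D>0$.

\emph{3) Semi-global PT-ES} (Theorem~\ref{th:global}). Let $D=0$ and let the plant be single-input, of known order, and triangular in unknown coordinates. Under global growth and observability conditions, it can be made to scan any bounded part of its state space in an arbitrarily short time. This brings it to its global optimum, assumed unique, by any deadline.

Several ingredients come from earlier work. Periodic alternation between excitation and control was used by Coron \cite{Coron} for known nonlinear systems and by Miller \cite{Miller} for unknown linear ones. Our probe is a finite-order relative of universal inputs \cite{Sussmann}, and extends the extraction of Lie derivatives by signal injection \cite{Combes}. Local models are learned on the fly in \cite{Ornik,TF}, from the state or from a linearizing output. Dyadic splitting of the control horizon is classical \cite{LR}, and the insensitivity of polynomial-rate controllability to high-order terms is studied in \cite{Jafarpour}. Exponential weighting of candidate inputs is used in path integral control \cite{MPPI}. The scan is a model-free use of the saturation idea of \cite{JK}, and the obstruction is a resisting-oracle argument \cite{NY}.

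\subsection{Organization}

Section~\ref{sec:prelim} states the problem and the key idea. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:main} contains the three theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Two lemmas are proved in the Appendix.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\Bx(R)=\{\xi:|\xi|_\infty\le R\}$. We write $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$, and similarly $\xi_{\le i}$ and $\xi_{>i}$. A \emph{word} $w$ is a finite string of letters from $\{0,\dots,m\}$. Its length is $|w|$, the empty word is $\emptyset$, and $uw$ denotes concatenation. Smooth means $C^\infty$.

\section{Preliminaries and problem description}\label{sec:prelim}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,\theta),\qquad y(t)=h(\xi(t-D))+d(t),
\end{equation}
where $x\in\R^n$, $\theta\in\R^m$, $\xi=(x,\theta)\in\R^N$ and $N=n+m$. The smooth maps $f$ and $h$ are unknown, the delay $D\ge0$ is known, and $d$ is measurable noise. The values of $y$ before time $D$ play no role. The seeker generates the input through
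\begin{equation}
\dot\theta=v .
\end{equation}
An \emph{equilibrium} is a point $\xi$ with $f(\xi)=0$. The goal is to reach the equilibrium $\xs=(x^\star,\theta^\star)$ at which $h$ is largest. We set $\ys=h(\xs)$. Away from equilibria $h$ may exceed $\ys$, and $\nabla h(\xs)$ need not vanish. Static maps correspond to $n=0$.

\subsection{Lie derivatives and the class of plants}

Let $L_0\varphi=(\partial_x\varphi)f$ and $L_i\varphi=\partial\varphi/\partial\theta_i$ for $1\le i\le m$. Put $v_0\equiv1$. For $w=i_1\cdots i_p$, define $L_w=L_{i_1}\cdots L_{i_p}$ and
\[
I_w[v](t)=\int_{0<t_1<\dots<t_p<t}v_{i_1}(t_1)\cdots v_{i_p}(t_p)\,dt_1\cdots dt_p,
\]
with $L_\emptyset\varphi=\varphi$ and $I_\emptyset=1$. For $|v|\le1$, repeated integration of $\frac{d}{dt}\varphi(\xi)=\sum_{i=0}^m v_iL_i\varphi(\xi)$ gives the finite Chen--Fliess expansion \cite{Fliess}
\begin{equation}\label{CF}
\varphi(\xi(t))=\sum_{|u|\le k}I_u[v](t)\,L_u\varphi(\xi(0))+O(t^{k+1}).
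\end{equation}
The constant depends only on $m$, $k$ and a bound for the $L_u\varphi$ with $|u|=k+1$ along the trajectory.

Fix a design integer $\ell\ge m$, and put
\begin{equation}\label{exps}
\begin{aligned}
r&=\ell+2, & s&=2r-1,\\
g&=4r+1, & q&=2g+\ell+1 .
\end{aligned}
\end{equation}

\begin{assumption}[the class $\mathcal P(\ell,\Lambda)$, $\Lambda\ge1$]\label{as:local}
We have $N\le\ell$ and $f(\xs)=0$. On $U=\{|\xi-\xs|\le1/\Lambda\}$, the derivatives of $f$ and $h$ of orders $0,\dots,q+1$ are bounded by $\Lambda$. Moreover:
\begin{itemize}
\item[(A1)] With $A=\partial_xf(\xs)$ and $B=\partial_\theta f(\xs)$, the $n$th singular value of $[B,AB,\dots,A^{n-1}B]$ is at least $1/\Lambda$.
\item[(A2)] The $n$th singular value of the matrix with rows $\partial_xL_wh(\xs)$, $|w|\le\ell$, is at least $1/\Lambda$.
\item[(A3)] $h(\xi)\le\ys-|\xi-\xs|^2/\Lambda$ at every equilibrium $\xi\in U$.
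\end{itemize}
\end{assumption}

Condition (A2) is the observability rank condition \cite{HK}. It does not require an observable linearization, which would exclude the usual case $\nabla h(\xs)=0$. Conditions (A1) and (A2) are void if $n=0$. Every smooth plant with a nondegenerate optimum, a controllable linearization there, and the rank condition belongs to some $\mathcal P(\ell,\Lambda)$.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $m,\ell,\Lambda$, and may change from line to line.

\subsection{Key idea: local models on shrinking time intervals}

Suppose that the numbers $L_wh$ are known at the current state. Then \eqref{CF} predicts the effect of any input over a time $\tau$, with an error of arbitrarily high order in $\tau$. Steering in time $\tau$ amplifies errors only by a fixed power, $\tau^{-\ell}$. We use this gap to turn an error $\tau^s$ into an error $O(\tau^{s+1})$, which is small enough to start again with $\tau/2$. The durations are summable, so the accuracy improves without moving the deadline.

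Two tools are needed: a way to measure the $L_wh$, and a way to recognize $\xs$ from them.

\subsubsection{Probing and demodulation}

\begin{lemma}\label{lem:probe}
There are smooth functions $S:\R\to\R^m$ and $M_w:\R\to\R$, $|w|\le q$, that vanish outside $[0,1]$, depend only on $m$ and $q$, and satisfy $|S|\le1$ and
\begin{equation}\label{biorth}
\int_0^1M_w(\sigma)\,I_u[S](\sigma)\,d\sigma=\delta_{wu},\qquad |u|,|w|\le q .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:probe}.
\end{IEEEproof}

A \emph{reading} of length $\eps$ at time $t_0$ applies $v(t)=S((t-t_0)/\eps)$ on $[t_0,t_0+\eps]$ and computes
\begin{equation}\label{Z}
Z_w=\eps^{-|w|}\int_0^1M_w(\sigma)\,y(t_0+D+\eps\sigma)\,d\sigma .
\end{equation}
The iterated integrals of this input are $\eps^{|u|}I_u[S](\sigma)$. If $|d|\le\eps^{q+1}$, then \eqref{CF} with $k=q$ and \eqref{biorth} give
\begin{equation}\label{read}
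Z_w=L_wh(\xi(t_0))+O(\eps),\qquad |w|\le q .
\end{equation}
The reading moves $\xi$ by $O(\eps)$. Both estimates are uniform on any region where the derivatives of $f$ and $h$ up to order $q+1$ are bounded.

\subsubsection{Recognizing the optimal equilibrium}
For $\lambda>0$, define
\begin{equation}\label{Psi}
F=(L_{0w}h)_{|w|\le\ell},\qquad \Psi_\lambda=-h+\lambda|F|^2 .
\end{equation}
Since $L_{0w}h=(\partial_xL_wh)f$, the vector $F$ vanishes at equilibria.

\begin{lemma}\label{lem:pen}
If $e=|\xi-\xs|\le1/C$, then for all $\lambda>0$,
\begin{equation}\label{pen}
\frac{e^2}{2\Lambda}-\frac C\lambda\le\Psi_\lambda(\xi)+\ys\le Ce+C\lambda e^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The upper bound follows from $F(\xs)=0$. By (A2), $|f|\le C|F|$ near $\xs$. The matrix in (A1) is $[A\ B]$ times a bounded matrix, so $[A\ B]$ has a right inverse of norm at most $C$. The implicit function theorem then gives an equilibrium $\xi'\in U$ with $|\xi-\xi'|\le C|f(\xi)|\le C|F(\xi)|$. Applying (A3) at $\xi'$ gives
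\[
\ys-h(\xi)\ge \frac{e^2}{2\Lambda}-C|F(\xi)|.
\]
Finally, $\lambda|F|^2-C|F|\ge-C^2/(4\lambda)$.
\end{IEEEproof}

\section{Prescribed-time extremum seeking for dynamic plants}\label{sec:alg}

\subsection{One stage}

Fix a smooth pulse $b:\R\to[0,1]$ that is positive exactly on $(\frac12,1)$. For $\tau>0$ and $a=(a_0,\dots,a_{\ell-1})\in(\R^m)^\ell$, let
\begin{equation}
v^a(t)=b(t/\tau)\sum_{p<\ell}a_p\,(t/\tau)^p .
\end{equation}
The \emph{candidates} are the points of the finite set
\[
\mathcal G_\tau=\{a\in\tau^g\mathbb Z^{m\ell}:|a|\le\tau^r\}.
\]
Given $Z=(Z_w)_{|w|\le q}$, each candidate receives predictions and a score:
\begin{align}
Z^a_w&=\sum_{|u|\le2g}I_u[v^a](\tau)\,Z_{uw},\qquad |w|\le\ell+1,\label{pred}\\
\hat c_a&=-Z^a_\emptyset+\tau^{-g}\sum_{|w|\le\ell}(Z^a_{0w})^2+\tau^{g-1}\mathbf 1_{a\ne0}.\label{score}
\end{align}
The last term keeps a stage from disturbing a state that is already more accurate than the stage can resolve. Define
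\begin{equation}\label{Phi}
\Phi_{\tau,\eps}(Z)=\frac{\sum_{a\in\mathcal G_\tau}a\exp(-\hat c_a/\eps)}{\sum_{a\in\mathcal G_\tau}\exp(-\hat c_a/\eps)} .
\end{equation}
This map is smooth and bounded by $\tau^r$, and it contains no plant data.

A \emph{stage} of length $\tau$ starting at $t_0$ takes a reading of length $\eps$ at $t_0$. For the rest of $[t_0,t_0+\tau]$ it applies $v^{\bar a}(t-t_0)$, where $\bar a=\Phi_{\tau,\eps}(Z)$. This is causal when $D+\eps\le\tau/2$.

\subsection{The periodic feedback}

Let $T>0$ be the prescribed time. Choose $\tau_1\le T/2$ and an integer $J\ge1$, and set
\begin{equation}\label{sched}
\tau_j=2^{1-j}\tau_1,\qquad t_j=\sum_{i<j}\tau_i,\qquad \eps=\tau_J^{2g}.
\end{equation}
In each period of length $T$, the seeker runs stages of lengths $\tau_1,\dots,\tau_J$ and then rests with $v=0$. The first period begins at $t=0$. This is the delayed feedback
\begin{equation}\label{seeker}
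\dot\theta(t)=\mathcal S(t)+\sum_{j=1}^J\mathcal K_j(t)\,\Phi_{\tau_j,\eps}\Big(\int_{t-T}^t\mathcal M_j(t')y(t')\,dt'\Big),
\end{equation}
whose smooth $T$-periodic coefficients are given on $[0,T]$ by
\begin{align*}
\mathcal S(t)&=\textstyle\sum_jS((t-t_j)/\eps),\\
\mathcal K_j(t)a&=v^a(t-t_j)\quad\text{with }\tau=\tau_j,\\
(\mathcal M_j(t))_w&=\eps^{-|w|-1}M_w((t-t_j-D)/\eps).
\end{align*}
Indeed, whenever $\mathcal K_j(t)\ne0$, the window $[t-T,t]$ contains the current burst of $\mathcal M_j$ and no part of another. The integral is then the vector \eqref{Z}. In particular, the initial history of $y$ has no effect.

\subsection{Convergence over one stage}

\begin{lemma}\label{lem:stage}
There is $\tau_0>0$, depending only on $m,\ell,\Lambda$, with the following property. Let $\tau\le\tau_0$, $\eps\le\tau^{2g}$, $D\le\tau/4$ and $|d|\le\eps^{q+1}$. If a stage starts with $e=|\xi(t_0)-\xs|\le\tau^s$, then:
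\begin{itemize}
\item[(a)] $|v|\le1$ and $|\xi-\xs|\le\tau^r$ throughout the stage;
\item[(b)] $|\xi(t_0+\tau)-\xs|\le C\tau^{s+1}$;
\item[(c)] if $e\le\tau^g$, then $|\bar a|\le C\eps$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We take $\tau_0$ small enough throughout. For $|a|\le\tau^r$ we have $|v^a|\le C\tau^r\le1$. By Gr\"onwall's inequality, the error during the stage is at most $C(e+\eps+\tau^{r+1})\le\tau^r$. This proves (a).

Let $E(a)$ be the state reached from $\xi(t_0)$ after time $\tau$ under $v^a$ alone, without the probe. Put
\[
\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}0\\I\end{bmatrix}.
\]
These trajectories also stay within $\tau^r$ of $\xs$. Linearization therefore gives, for $|a|\le\tau^r$,
\begin{equation}\label{lin}
E(a)-\xs=\exp(\mathcal A\tau)(\xi(t_0)-\xs)+Wa+O(\tau^{2r}),
\end{equation}
where
\begin{align*}
Wa&=\sum_{p\ge0}\tau^{p+1}\mathcal A^p\mathcal B\,\mu_p(a),\\
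\mu_p(a)&=\int_0^1\frac{(1-\sigma)^p}{p!}\,b(\sigma)\sum_{i<\ell}a_i\sigma^i\,d\sigma .
\end{align*}

\emph{Step 1: some candidate nearly reaches $\xs$.}
The linear map $a\mapsto(\mu_p(a))_{p<\ell}$ does not depend on $\tau$. It is invertible, because a polynomial of degree less than $\ell$ that is $b$-orthogonal to all such polynomials is zero.

By (A1) and $n<\ell$, every $\zeta\in\R^N$ can be written as $\sum_{p<\ell}\mathcal A^p\mathcal B\gamma_p$ with $\gamma_p$ linear in $\zeta$ and $|\gamma_p|\le C|\zeta|$. Choose $a$ with $\mu_p(a)=\tau^{-p-1}\gamma_p$ for $p<\ell$. Then $|a|\le C\tau^{-\ell}|\zeta|$ and
\[
|Wa-\zeta|\le C\tau^{\ell+1}|a|\le C\tau|\zeta| .
\]
A Neumann series gives a right inverse $W^+$ of $W$ with norm at most $C\tau^{-\ell}$.

By \eqref{lin}, the continuous map $a\mapsto-W^+(E(a)-\xs-Wa)$ is bounded by $C\tau^{s-\ell}=C\tau^{r+1}$ on the ball $|a|\le\tau^r/2$. It has a fixed point by Brouwer's theorem, and $E=\xs$ at that point. Since $E$ is Lipschitz with constant $C$, a nearest lattice point $a'$ satisfies
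\begin{equation}\label{aprime}
a'\in\mathcal G_\tau,\qquad |E(a')-\xs|\le C\tau^g .
\end{equation}

\emph{Step 2: the scores are accurate.}
Use \eqref{CF} with $\varphi=L_wh$ and $k=2g$, together with \eqref{read}. This gives $Z^a_w=L_wh(E(a))+O(\tau^{2g})$. Hence
\begin{equation}\label{true}
\hat c_a=\Psi_\lambda(E(a))+\tau^{g-1}\mathbf 1_{a\ne0}+O(\tau^g),\quad\lambda=\tau^{-g}.
\end{equation}
Call a candidate \emph{good} if its score exceeds the smallest score by at most $\tau^g$. By \eqref{pen}, \eqref{aprime} and \eqref{true}, we have $\hat c_{a'}+\ys\le C\tau^{g-1}$. The same bound then holds for every good $a$. Since $g-1=4r$, the lower bound in \eqref{pen} yields
\begin{equation}\label{good}
|E(a)-\xs|\le C\tau^{2r}\quad\text{for every good }a .
\end{equation}

\emph{Step 3: averaging the candidates.}
Since $\tau^g\ge\eps^{1/2}$, there are at most $C\eps^{-m\ell/2}$ candidates. Those that are not good have total weight at most
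\[
C\eps^{-m\ell/2}\exp(-\eps^{-1/2})\le C\eps
\]
in \eqref{Phi}. So $\bar a$ is within $C\eps$ of a convex combination of good candidates. By \eqref{lin}, $E$ is affine up to $O(\tau^{2r})$, so the bound \eqref{good} also holds for $\bar a$. The probe changes the endpoint by $O(\eps)$. As $2r=s+1$, this proves (b).

If $e\le\tau^g$, then \eqref{pen} and \eqref{true} give $\hat c_0+\ys\le C\tau^g$, whereas $\hat c_a+\ys\ge\tau^{g-1}-C\tau^g$ for $a\ne0$. Only $a=0$ is then good, which proves (c).
\end{IEEEproof}

\section{Main result, discussion and semi-global extension}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{th:main}
For every $T>0$ there are $\bar\tau,C_T>0$, depending only on $m,\ell,\Lambda,T$, such that the following holds. Choose $\tau_1\le\bar\tau$ and $J\ge1$ in \eqref{sched}, and put
\[
\rho=\tau_1^s,\qquad \nu=C_T\,\tau_J^{s/5}.
\]
Let $D\le\tau_J/4$ and $|d|\le\eps^{q+1}$. For every plant in $\mathcal P(\ell,\Lambda)$ and every initial state with $|\xi(0)-\xs|\le\rho$, the solution of \eqref{plant}, \eqref{seeker} exists for all $t\ge0$, has $|\dot\theta|\le1$, and satisfies
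\begin{align}
|\xi(t)-\xs|&\le\nu, &&\forall t\ge T,\label{m1}\\
|\xi(t)-\xs|&\le C_T|\xi(0)-\xs|^{1/5}+\nu, &&\forall t\ge0.\label{m2}
\end{align}
\end{theorem}

\begin{IEEEproof}
Constants may now depend on $T$, but not on $\tau_1$ or $J$. Take $\bar\tau\le\min\{1,\tau_0,T/2\}$ small. Consider a period that starts with error $e_0\le\rho$.

Since $C\tau_j^{s+1}\le(\tau_j/2)^s$, Lemma~\ref{lem:stage}(b) shows by induction that stage $j$ starts with error at most $\tau_j^s$. During the final rest, Gr\"onwall's inequality bounds the error by
\[
C\exp(CT)\,\tau_J^{s+1}\le\tau_J^s\le\rho .
\]
The solution therefore exists for all time, and every period after the first starts with error at most $\tau_J^s$.

It remains to bound the error inside a period. Let $j$ be the first stage that starts with error greater than $\tau_j^g$, if there is one. By Lemma~\ref{lem:stage}(c), each earlier stage contributes at most $C\eps$ to $\int|v|\,dt$. Also $J\le1/\tau_J$, so $J\eps\le\tau_J^s$. Until stage $j$ starts, or on the whole period if there is no such stage, Gr\"onwall's inequality bounds the error by
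\[
e_1=C(e_0+\tau_J^s).
\]
If $j$ exists, then $\tau_j^g<e_1$. By Lemma~\ref{lem:stage}(a) and $g\le5r$, the error on the remainder of the period is at most $\tau_j^r\le e_1^{1/5}$.

In both cases, the error on the period is at most $C(e_0^{1/5}+\tau_J^{s/5})$. Applying this to the first period, and then to the later ones with $e_0\le\tau_J^s$, gives \eqref{m2} and \eqref{m1}.
\end{IEEEproof}

\subsection{PT-ES with a delay-free output}

\begin{corollary}\label{cor}
Let $D=0$, $T>0$, $\tau_1=\bar\tau$ and $\rho=\bar\tau^s$. The following hold for all plants in $\mathcal P(\ell,\Lambda)$ and all $|\xi(0)-\xs|\le\rho$.
\begin{itemize}
\item[(i)] For each $\nu\in(0,1)$, one choice of $J$ gives \eqref{m1} and \eqref{m2} whenever $|d|\le\eps^{q+1}$. The periodic gains, the Lipschitz constants of \eqref{Phi} on any fixed bounded set, and the inverse of this noise level are bounded by a polynomial in $1/\nu$.
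\item[(ii)] Let $d=0$. Run the stages $j=1,2,\dots$ once, with reading lengths $\eps_j=\tau_j^{2g}$, and set $v=0$ for $t\ge2\tau_1$. Then $|\dot\theta|\le1$ and $\xi(t)=\xs$ for all $t\ge T$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For (i), take the least $J$ with $C_T\tau_J^{s/5}\le\nu$. Since $s\ge5$, $1/\tau_J$ is at most a constant times $1/\nu$. Each listed quantity is bounded by a constant times a fixed power of $1/\eps=\tau_J^{-2g}$. For (ii), the induction in the proof of Theorem~\ref{th:main} bounds the error during stage $j$ by $\tau_j^r$. Hence $\xi(2\tau_1)=\xs$, which is an equilibrium, and $2\tau_1\le T$.
\end{IEEEproof}

In (ii) the demodulation gains are unbounded, and no robustness to noise is claimed.

\subsection{Discussion on the main result: the role of the delay}

If $0<4D\le\tau_1$, we may choose $J$ with $4D\le\tau_J<8D$. Theorem~\ref{th:main} then gives an accuracy of order $D^{s/5}$, but it does not give $\nu\to0$. For the static maps of \cite{EPK}, in contrast, a delay only postpones the deadline.

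A positive floor is in fact unavoidable. Call a \emph{delayed seeker} any deterministic rule that produces a measurable input $\theta(t)$ from the exact values of $x$ and $h(\xi)$ on $[0,t-D]$. Such a rule sees the whole delayed state, and has no limit on its gains, frequencies or input rate. For $\psi:\R^n\to\R^n$, let $P_\psi$ be the plant with dynamics $f(x-\psi(x),\theta)$ and output map $h(x-\psi(x),\theta)$.

\begin{theorem}\label{th:delay}
Let $n\ge2$ and $D>0$. Fix any plant $(f,h,\xs)$ in $\mathcal P(\ell,\Lambda)$, any $x(0)$, numbers $T,R,\kappa>0$, and an integer $p\ge q+1$. There is $\nu_0>0$ such that, for every delayed seeker, there is a smooth $\psi$ with $\|\psi\|_{C^p}\le\kappa$ and $P_\psi\in\mathcal P(\ell,2\Lambda)$ for which one of the following holds:
\begin{itemize}
\item[(i)] the closed-loop solution of $P_\psi$ does not stay in the ball $|\xi-\xs|\le R$ on $[0,T]$;
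\item[(ii)] it stays at distance at least $\nu_0$ from the optimum of $P_\psi$ on all of $[0,T]$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Decrease $\kappa$ so that $\|\psi\|_{C^p}\le\kappa$ implies that $|\psi|\le1$ and that $\psi$ is $\frac14$-Lipschitz. Then $x\mapsto x-\psi(x)$ is a diffeomorphism. Let $V\ge1$ bound $|f|$ and $\|\partial_xf\|$ on $|\xi-\xs|\le R+1$. Put
\[
\Delta=\min\{D,(\ln2)/(2V)\}.
\]
Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ for $|x|\le\frac12$ and $0$ for $|x|\ge1$.

\emph{Step 1: the scales.}
Let $\varrho_0=1$. Given $\varrho_j$, choose $\alpha_j\in(0,\varrho_j/8]$ so that $a\chi(\cdot/\varrho_j)$ has $C^p$ norm at most $2^{-j-1}\kappa$ for all $a\in\R^n$ with $|a|\le\alpha_j$. Then choose $\varrho_{j+1}\in(0,\varrho_j/2]$ with
\begin{equation}\label{vol}
\Big(\frac{V\Delta}{\varrho_{j+1}}+2\Big)(8\varrho_{j+1})^n<\alpha_j^n .
\end{equation}
This is possible because $n\ge2$. These numbers do not depend on the seeker.

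\emph{Step 2: the plants.}
Starting from $\psi_0=0$ and $z_0=x^\star$, we will choose $|a_j|\le\alpha_j$ and set
\[
\psi_{j+1}(x)=\psi_j(x)+a_j\chi\Big(\frac{x-z_j}{\varrho_j}\Big),\qquad z_{j+1}=z_j+a_j .
\]
For $i<j$ we have $|z_j-z_i|\le\varrho_i/4$, so $\psi_j\equiv z_j-x^\star$ near $z_j$. Near $(z_j,\theta^\star)$, the plant $P_{\psi_j}$ is thus a translate of the original one, and (A1), (A2) hold there. The map $x\mapsto x-\psi_j(x)$ changes distances by a factor in $[\frac34,\frac54]$, so (A3) holds with $2\Lambda$. For small $\kappa$, so do the derivative bounds. Hence $P_{\psi_j}\in\mathcal P(\ell,2\Lambda)$, with optimum $(z_j,\theta^\star)$.

\emph{Step 3: hiding the optimum.}
Suppose that (i) occurs for none of the plants of Step 2. All times below are restricted to $[0,T]$. We choose the $a_j$ so that the closed-loop solution of $P_{\psi_j}$ satisfies
\begin{equation}\label{miss}
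|x(t)-z_j|\ge\varrho_j,\qquad 0\le t<j\Delta .
\end{equation}
This is void for $j=0$. Assume it for $j$, and let $x(t;a)$ be the closed-loop solution of $P_{\psi_{j+1}}$ when $a_j=a$.

By \eqref{miss}, the new term vanishes along the old trajectory on $[0,j\Delta)$. By causality and uniqueness, the state and output on that interval do not depend on $a$. Since $\Delta\le D$, neither does the input on $[0,(j+1)\Delta)$.

The perturbed vector field is bounded by $V$, is $2V$-Lipschitz in $x$, and is $V$-Lipschitz in $a$. On $[j\Delta,(j+1)\Delta]$, Gr\"onwall's inequality therefore gives
\[
|x(t;a)-x(t;a')|\le\tfrac12(\exp(2V\Delta)-1)|a-a'|\le\tfrac12|a-a'| .
\]
So for each $t$, the set of $a$ with $|x(t;a)-z_j-a|\le2\varrho_{j+1}$ has diameter at most $8\varrho_{j+1}$.

Sample this time interval with step $\varrho_{j+1}/V$. The values of $a$ for which $x(\cdot;a)$ comes within $\varrho_{j+1}$ of $z_j+a$ on the interval are covered by at most $V\Delta/\varrho_{j+1}+2$ balls of radius $8\varrho_{j+1}$. By \eqref{vol}, some $a_j$ with $|a_j|\le\alpha_j$ lies outside them. At earlier times, the distance to $z_{j+1}$ is at least $\varrho_j-\alpha_j\ge\varrho_{j+1}$. This proves \eqref{miss} for $j+1$.

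Finally, take $j$ with $j\Delta>T$, and set $\psi=\psi_j$ and $\nu_0=\varrho_j$.
\end{IEEEproof}

Take $\xi(0)=\xs$ and $\kappa$ small. Theorem~\ref{th:delay} then shows that, for $D>0$, no family of delayed seekers satisfies \eqref{m1} and \eqref{m2} on $\mathcal P(\ell,2\Lambda)$ with $T,\rho,C_T$ fixed and $\nu\to0$. The same is true if the power $1/5$ is replaced by any class-$\mathcal K_\infty$ function, as in \cite{EPK}. The failure occurs arbitrarily close to every plant in $\mathcal P(\ell,\Lambda)$ with $n\ge2$.

\subsection{Semi-global PT-ES for triangular plants}

Let $D=0$ and $m=1$, so that $\xi_N=\theta$. Define
\[
G(\xi)=|\theta|+\big|(L_wh(\xi))_{|w|\le\ell+1}\big| .
\]
The seeker knows $\theta$, so a reading provides estimates of both $G$ and $\Psi_\lambda$.

\begin{assumption}\label{as:global}
The family $\mathcal F\subset\mathcal P(\ell,\Lambda)$ consists of plants $(f,h,\xs)$ of the same known order $n$. It is compact for convergence of $\xs$ together with locally uniform convergence of $f$, $h$ and their derivatives up to order $q+1$. Moreover:
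\begin{itemize}
\item[(B1)] $\dot\xi_i=f_i(\xi_{\le i},\xi_{i+1})$ for $i\le n$, and $f_i\to\pm\infty$ as $\xi_{i+1}\to\pm\infty$, uniformly on $\mathcal F$ and for bounded $\xi_{\le i}$.
\item[(B2)] $F$ vanishes only at equilibria, and $G(\xi)\to\infty$ as $|\xi|\to\infty$, uniformly on $\mathcal F$.
\item[(B3)] $h<\ys$ at every equilibrium other than $\xs$.
\end{itemize}
\end{assumption}

The seeker never sees $x$, so each plant may be written in its own triangular coordinates. The control directions need not be known either: a reversed limit in (B1) is removed by changing the sign of $\xi_i$, successively for $i=n,\dots,1$. The first part of (B2) holds if the matrix in (A2) has rank $n$ everywhere. The second holds, for example, if $|h|$ is radially unbounded in $x$, uniformly on $\mathcal F$ and for bounded $\theta$. The output may depend on all states and may have many local maxima. Forward completeness is not assumed.

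A \emph{routine} is a program that executes a bounded number of instructions. Each instruction takes a reading or holds $v$ constant for a specified time. Branching is by comparisons of the values read.

\begin{theorem}\label{th:global}
Let Assumption~\ref{as:global} hold, with $D=0$ and $m=1$. For every $R,T^\star>0$ there are a routine and a constant $\bar R$ with the following property. For each $\nu\in(0,1)$ there are $J$ and $\delta>0$ such that the routine, followed by \eqref{seeker} with $T=T^\star/2$, gives
\begin{align*}
|\xi(t)-\xs|&\le\nu, &&\forall t\ge T^\star,\\
|\xi(t)|+|\dot\theta(t)|&\le\bar R, &&\forall t\ge0,
\end{align*}
for all plants in $\mathcal F$, all $\xi(0)\in\Bx(R)$ and all $|d|\le\delta$. If $d=0$ and the routine is followed instead by the scheme of Corollary~\ref{cor}(ii), then $\xi(t)=\xs$ for all $t\ge T^\star$.
\end{theorem}

The proof uses nested sweeps. To move $\xi_i$ quickly, the seeker makes $\xi_{i+1}$ large and waits briefly. It cannot measure $\xi_i$, but it can tell when to stop: $|\xi_i|$ is large once a scan of the faster coordinates $\xi_{>i}$ finds no small value of $G$.

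\begin{lemma}\label{lem:sweep}
Fix $\lambda>0$. For all $1\le i\le N$, $\varsigma=\pm1$, $R\ge1$ and $\eta\in(0,1]$, there are a routine $\Sweep_i^\varsigma(R,\eta)$, a box and a positive noise level such that the following hold for every plant in $\mathcal F$ and every starting state $\xi^0\in\Bx(R)$. Distances are in $|\cdot|_\infty$.
\begin{itemize}
\item[(P1)] The routine lasts at most $\eta$, and the solution exists and stays in the box. Each reading returns $G$ and $\Psi_\lambda$, at the state where it ends, with error at most $\eta$.
\item[(P2)] $\xi_{<i}$ stays within $\eta$ of $\xi^0_{<i}$.
\item[(P3)] If $\zeta\in\Bx(R)$, $\zeta_{<i}=\xi^0_{<i}$ and $\varsigma\zeta_i\ge\varsigma\xi^0_i$, then some reading ends within $\eta$ of $\zeta$, and $\varsigma\xi_i\le\varsigma\zeta_i+\eta$ until then.
\item[(P4)] At the end, $\varsigma\xi_i\ge R$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
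See Appendix~\ref{app:sweep}.
\end{IEEEproof}

Define $\Scan_i^\varsigma(R,\eta)$ as $\Sweep_i^\varsigma(R,\eta/2)$ followed by $\Sweep_i^{-\varsigma}(R',\eta/2)$, where $\Bx(R')$ contains the box of the first sweep. A scan satisfies (P1) and (P2). By (P4) for its first half and (P3) for its second half, it also satisfies:
\begin{itemize}
\item[(P5)] If $\zeta\in\Bx(R)$ and $\zeta_{<i}=\xi^0_{<i}$, then some reading of the second half ends within $\eta$ of $\zeta$. From the start of that half until then, $\varsigma\xi_i\ge\varsigma\zeta_i-\eta$.
\end{itemize}

For $H\ge1$, let $\Gamma(H)$ be $1$ plus the supremum of $G$ over $\mathcal F$ and $\Bx(H+2)$. By (B2), there is $\beta(H)\ge H+2$ such that $G(\xi)\le\Gamma(H)+1$ implies $\xi\in\Bx(\beta(H))$. Call a reading \emph{$H$-low} if it returns a value of $G$ that is at most $\Gamma(H)$. A reading with error at most $1$ that ends at $\xi$ satisfies
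\begin{equation}\label{low}
\xi\in\Bx(H+2)\ \Rightarrow\ \text{it is $H$-low}\ \Rightarrow\ \xi\in\Bx(\beta(H)).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:global}]
Increase $R$ so that $R\ge1$ and $\Bx(R)$ contains the optima of all plants in $\mathcal F$. Let $\rho$ be given by Corollary~\ref{cor} for $T=T^\star/2$.

Work on the compact set $\mathcal F\times\Bx(\beta(R))$. By (B2) and (B3), $\ys-h\ge0$ wherever $F=0$. By compactness, there is $\omega\in(0,1]$ such that $\ys-h\ge2\omega$ wherever $F=0$ and $|\xi-\xs|\ge\rho$. Where $F\ne0$, the function $\Psi_\lambda$ increases to $+\infty$ with $\lambda$. So for some $\lambda$,
\begin{equation}\label{gap}
\begin{aligned}
\Psi_\lambda+\ys&>-\omega/8 &&\text{everywhere on this set},\\
\Psi_\lambda+\ys&>\omega &&\text{where }|\xi-\xs|\ge\rho .
\end{aligned}
\end{equation}
Indeed, the sets on which these inequalities fail are compact, decrease with $\lambda$, and have empty intersection. Choose $\eta\le\min\{\omega/8,T^\star/4\}$ so that $\Psi_\lambda+\ys\le\omega/8$ whenever $|\xi-\xs|_\infty\le\eta$.

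Run $\Scan_1^+(R,\eta)$, and let $\hat\Psi$ be the least value of $\Psi_\lambda$ returned by an $R$-low reading. By (P5), some reading ends within $\eta$ of $\xs$. Together with \eqref{low} and \eqref{gap}, this gives
\[
|\hat\Psi+\ys|\le\omega/4 .
\]
Next run $\Scan_1^+(R'',\eta)$, where $\Bx(R'')$ contains the box of the first scan. Interrupt it at the first $R$-low reading that returns a value of $\Psi_\lambda$ at most $\hat\Psi+\omega/2$. A reading that ends within $\eta$ of $\xs$ qualifies, so the interruption occurs. At that moment $\xi\in\Bx(\beta(R))$ and $\Psi_\lambda(\xi)+\ys\le7\omega/8$. By \eqref{gap}, $|\xi-\xs|<\rho$.

At most $2\eta\le T^\star/2$ units of time have passed, and the routine does not depend on $\nu$. Start the clock of the local scheme at this moment and apply Corollary~\ref{cor}. Take $\delta$ to be the smallest of the finitely many noise levels used.
\end{IEEEproof}

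The search leaves a neighborhood of $\xs$ even if it starts there. Theorem~\ref{th:global} thus bounds the transient independently of $\nu$, but the stability estimate \eqref{m2} applies only after the search.

\section{Examples}\label{sec:ex}

Let $y=Q(z)$, where $Q:\R\to\R$ is smooth, tends to $-\infty$ at $\pm\infty$, has only nondegenerate critical points, and has a unique global maximizer. Consider two kinds of dynamics.

\subsection{Strict-feedback plants}
Let $\dot x_i=x_{i+1}+p_i(x_1,\dots,x_i)$ for $i\le n$, with $x_{n+1}=\theta$ and $z=x_1$. The $p_i$ are arbitrary smooth functions, so solutions under a constant input may escape in finite time.

\subsection{Unstable and non-minimum-phase Wiener plants}
Let $\dot x=Ax+B\theta$, $z=c^\top x$ be any minimal single-input linear system without a zero at the origin. Its poles and its other zeros may lie anywhere.

\subsection{Verification of the assumptions}
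In both cases the linearization is controllable, and (B1) holds, using controller canonical form in the second case. The equilibria form a curve smoothly parametrized by $z$, which gives (A3) and (B3).

The functions $z,L_0z,\dots,L_0^{n-1}z,\theta$ are global coordinates. If $k\le n$ is the relative degree of $z$, then $L_1L_0^kh$ is a nonzero constant multiple of $Q'(z)$. For $1\le j<n$,
\begin{align*}
L_0^j\,Q(z)&=Q'(z)\,L_0^jz+\cdots,\\
L_0^j\,Q'(z)&=Q''(z)\,L_0^jz+\cdots,
\end{align*}
where the omitted terms depend only on $z,\dots,L_0^{j-1}z$. Since $Q'$ and $Q''$ never vanish together, the rank condition holds everywhere with $\ell=2n$. A bound on $G$ bounds $\theta$ and $z$, and then each $L_0^jz$ in turn. This gives (B2).

Hence Theorems~\ref{th:main} and~\ref{th:global} apply to each of these plants for a suitable $\Lambda$. In the first case, we may also fix $Q$ and let the $p_i$ range over all smooth functions whose derivatives of each order obey given continuous bounds. This family is compact by the Arzel\`a--Ascoli theorem, and the estimates above are uniform on it. One seeker therefore serves the whole family.

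\section{Conclusion}\label{sec:concl}

Bounded periodic gains and delayed feedback give local PT-ES, on the infinite horizon, for unknown smooth plants that satisfy Assumption~\ref{as:local} and have a delay-free output. Under Assumption~\ref{as:global}, a finite search makes the result semi-global. With a fixed output delay and at least two states, arbitrary accuracy with uniformly bounded transients is impossible in the worst case.

These results establish what is achievable. The exponents \eqref{exps} are large and not optimized, the tolerated noise is correspondingly small, and we make no claim about numerical performance. Open questions include the best exponents, first-order plants with delay, and semi-global designs with several inputs or without logic.

\appendices
\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

Let $\mathbb A$ be the real algebra with basis $\{X_w:|w|\le q\}$ and product $X_uX_w=X_{uw}$, where words longer than $q$ give zero. The curve $\Sigma(t)=\sum_wI_w[v](t)X_w$ solves
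\[
\dot\Sigma=\Sigma\,\Big(X_0+\sum_{i=1}^m v_iX_i\Big),\qquad \Sigma(0)=1 .
\]
The functions $I_w[v]$ are linearly independent exactly when the values of $\Sigma$ span $\mathbb A$.

Use piecewise constant inputs whose values are $0$ or coordinate unit vectors. Their endpoints are the products $\exp(t_1Y_1)\cdots\exp(t_pY_p)$ with $t_j>0$ and $Y_j\in\{X_0,X_0+X_1,\dots,X_0+X_m\}$. The span of these products is closed, so it contains $1$ and the mixed derivatives $Y_1\cdots Y_p$ at $t_1=\dots=t_p=0$. It is therefore all of $\mathbb A$.

Suppose that the values of $\Sigma$ on $[0,t]$, for one such input, span a proper subspace. Since $\Sigma(t)$ is invertible, its right multiples by the products above span $\mathbb A$. Some continuation of the input therefore leaves the subspace. After finitely many continuations, the values span $\mathbb A$.

Rescale time to $[0,1]$, which multiplies each $I_w$ by a nonzero constant. Fix a smooth weight $\vartheta$ that is positive on $(0,1)$ and zero elsewhere. The Gram matrix
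\[
\Omega_{wu}=\int_0^1\vartheta\,I_wI_u\,d\sigma
\]
is nonsingular and depends continuously on the input in $L^1$. It remains nonsingular for a smooth approximation $S$ of the input with $|S|\le1$ and support in $(0,1)$. For this $S$, set $M_w=\vartheta\sum_u(\Omega^{-1})_{wu}I_u[S]$. Then \eqref{biorth} holds.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

We use downward induction on $i$. The two signs are symmetric, so take $\varsigma=+1$. All bounds are uniform on $\mathcal F$.

\emph{Step 1: the case $i=N$.}
Take a reading. Then, $\lceil8(R+1)/\eta\rceil$ times, increase $\theta$ by $\eta/4$ at a constant rate and take a reading. Since $f$ is bounded on $\Bx(3R+3)$, these instructions can be made so short that the total time is at most $\eta$, $x$ moves by at most $\eta$, and the probes move $\theta$ by at most $\eta/4$ in total. By \eqref{read} on this box, short enough readings have error at most $\eta$ for small noise. Properties (P1)--(P4) follow.

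Now let $i\le n$, and assume the lemma at level $i+1$. Scans at that level are then available.

\emph{Step 2: parking.}
Let $H\ge1$, $R_2\ge H+1$ and $\eta_1\le1$. From a state $\xi^1\in\Bx(R_2)$ with $|\xi^1_{\le i}|_\infty\le H$, run $\Scan^+_{i+1}(R_2,\eta_1)$. Interrupt it at the first $H$-low reading of its second half. We call this \emph{parking}.

Apply (P5) to $\zeta=(\xi^1_{\le i},H+1,0,\dots,0)$. By \eqref{low}, the reading near $\zeta$ is $H$-low, so the interruption occurs no later than that reading. Parking therefore ends with
\begin{equation}\label{park}
\xi_{i+1}\ge H,\qquad \xi\in\Bx(\beta(H)).
\end{equation}
These bounds do not depend on $R_2$ or $\eta_1$. This is what allows the choices below to be made without circularity.

\emph{Step 3: construction of the sweep.}
Make the following choices in order.
\begin{itemize}
\item Let $H_0=\beta(R)+2$. Let $V_0\ge1$ bound $|f_j|$, $j<i$, for $|\xi_{\le i}|_\infty\le H_0$. Put $\bar t=\eta/(4V_0)$.
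\item By (B1), choose $H\ge H_0$ so that $f_i\ge6H_0/\bar t$ whenever $|\xi_{\le i}|_\infty\le H_0$ and $\xi_{i+1}\ge H-1$. Put $R_1=\beta(H)+1$.
\item Choose an integer $K$ so large that holding $v=0$ for a time $\bar t/(2K)$ moves any state in $\Bx(\beta(H))$ by at most $\eta/4$ throughout. Put $\eta_1=\bar t/(4K)\le\eta/16$.
\item Choose $R_2\ge R_1$ so that $\Bx(R_2)$ contains the box of $\Scan^+_{i+1}(R_1,\eta_1)$.
\end{itemize}
The sweep repeats the following cycle at most $K$ times:
\begin{enumerate}
\item Run $\Scan^+_{i+1}(R_1,\eta_1)$ in full. If none of its readings is $R$-low, stop.
\item Park, with parameters $H,R_2,\eta_1$.
\item Wait with $v=0$ for a time $\bar t/(2K)$.
\end{enumerate}
The total time is at most $K(2\eta_1+\bar t/(2K))=\bar t\le\eta$.

\emph{Step 4: properties (P1) and (P2).}
Consider the motion up to the first time, if any, at which $|\xi_{\le i}|_\infty=H_0$. Until then, \eqref{park} shows that each cycle starts in $\Bx(R_1)$, so every subroutine starts where its guarantees apply. Also, $\xi_{<i}$ moves by at most $V_0\bar t=\eta/4$.

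A cycle that does not stop has an $R$-low reading in item 1, at which $|\xi_i|\le\beta(R)$. From that reading to the end of item 1 of the next cycle, $\xi_i$ moves by at most $4\eta_1+\eta/4\le1$. During item 1 of the first cycle, $|\xi_i|\le R+1$. Thus $|\xi_{\le i}|_\infty\le\beta(R)+1<H_0$ throughout, and no such first time exists. This proves (P1) and (P2).

\emph{Step 5: property (P4).}
By \eqref{park}, $\xi_{i+1}\ge H-1$ during each wait. Each wait therefore increases $\xi_i$ by at least $3H_0/K$. Over all cycles, items 1 and 2 change $\xi_i$ by at most $2K\eta_1\le\eta/8$. If $K$ cycles were completed, $\xi_i$ would grow by more than $2H_0$, contradicting Step 4. So the sweep stops in item 1 of some cycle.

We always have $\xi_i\ge-R-1$ and $|\xi_{<i}|_\infty\le R+1$. Suppose that a cycle starts with $\xi_i\le R+1$. By (P5), its scan has a reading within $\eta_1$ of $(\xi_{\le i},0,\dots,0)$, and this reading is $R$-low by \eqref{low}. The last cycle therefore starts with $\xi_i>R+1$ and ends with $\xi_i\ge R$.

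\emph{Step 6: property (P3).}
Given $\zeta$, consider the first cycle that starts at a state $\xi^1$ with $\xi^1_i\ge\zeta_i$. It exists by Step 5. Within one cycle, $\xi_i$ moves by at most $2\eta_1+\eta/4\le3\eta/8$. Since $\xi^0_i\le\zeta_i$, we get $\xi_i\le\zeta_i+\eta/2$ until item 1 of this cycle ends. By (P5), that scan has a reading within $\eta_1$ of $(\xi^1_{\le i},\zeta_{>i})$, and hence within $\eta$ of $\zeta$.

Only two scans of level $i+1$ are used, so the smaller of their noise levels serves for the sweep.\hfill$\blacksquare$

\end{document}
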